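\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\C}{\mathbb C}
\newcommand{\ind}{\mathbf 1}

\title{\Large\bf Exact rate-distortion tradeoffs in scalar continuous-time control\\ with a prescribed noise law, and a biomolecular application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scalar generalized Ornstein-Uhlenbeck process $dX=(\lambda-\mu X)dt+\sigma dW$, whose three coefficients are set by a controller with limited information about the state. For a bounded multiplicative action $\mu$ with prescribed mean, and a noise magnitude $\sigma$ with a prescribed square-integrable limiting law, we find the causal rate-distortion function in closed form at every distortion $D$. It is also the rate-cost function when $\lambda$ may take either sign. Nakahira, Xiao, Kostina and Doyle stated the lower bound $\E[\sigma^2]/(2D)-\E[\mu]$. Wherever this is positive, the exact function equals it for constant $\sigma$ and is strictly smaller for every other noise law. The bound therefore fails in general; it becomes valid when $\E[\sigma^2]$ is replaced by $\E[\sigma]^2$. In their diffusion model of a molecular birth-death process, with mean lifetime $\ell$, degradation rate at most $\mu_+\ge1/\ell$ and average information rate at most $\C>0$, we show that the least Fano factor tends to $1/(\ell\mu_+(1+\ell\C))$ as the mean copy number grows.
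\end{abstract}

\section{Introduction}

A cell that holds the copy number of a species near a set point must act on noisy and indirect measurements. Lestas, Vinnicombe and Paulsson~\cite{LVP} turned this observation into a quantitative limit. They replaced the unknown sensing pathway by a communication channel, approximated the copy number by a diffusion, and applied the causal rate-distortion function of Gorbunov and Pinsker~\cite{GP}. Their controller acts on production only.

Nakahira, Xiao, Kostina and Doyle~\cite{NXKD} let the controller set all three coefficients of the scalar system
\begin{equation}\label{eq:ou}
dX=(\lambda-\mu X)\,dt+\sigma\,dW .
\end{equation}
Their main theorem~\cite[Th.~1]{NXKD} states that tracking $X$ with mean-square error $D$ requires an information rate of at least
\begin{equation}\label{eq:old}
\frac{\E[\sigma^2]}{2D}-\E[\mu].
\end{equation}
They deduce a bound on the Fano factor, and conclude that controlling degradation brings no gain over an additive white Gaussian noise (AWGN) channel.

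This paper replaces \eqref{eq:old} by the exact answer. We fix a bounded range and a mean for $\mu$, and a square-integrable limiting law for $\sigma$. Theorem~\ref{thm:main} gives the least rate at every distortion, over all policies, including those with nonlinear sensors and with feedback through $\mu$ and $\sigma$. It shows that \eqref{eq:old}, where positive, is a valid lower bound only when the law of $\sigma$ is a point mass. Otherwise the controller does better by accepting a larger error while the noise is strong. Theorem~\ref{thm:conv} gives lower bounds that need no prescribed law. Theorem~\ref{thm:fano} solves the biomolecular problem of~\cite{NXKD} in the limit of large copy number, under an average rate constraint. There, degradation control divides the least Fano factor by the ratio of the peak degradation rate to its mean.

Rate-cost tradeoffs for linear systems with additive control are developed in~\cite{TSM,TEM,KH}. Reverse water-filling over time is known for discrete-time Gauss-Markov sources with deterministic coefficients~\cite{SCCL,SST}, and~\cite{TZUS} optimizes the gain of a linear sensor in continuous time. For general discrete-time systems, Atay, Chandrasekaran and Kostina~\cite{ACK} show that the minimal directed information determines the operational rate up to a logarithmic gap. Leighton et al.~\cite{Lei} bound the information rate by the entropy growth of fixed passive dynamics to which a control is added. These works do not evaluate the tradeoff for \eqref{eq:ou} with controlled $\mu$ and $\sigma$.

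Our converse starts from a version of the entropy balance of Mayer-Wolf and Zakai~\cite{MZ}, which Gough and Amini~\cite{GA} extended to controlled diffusions. We prove it without a model of the sensor, by a change of measure in the spirit of the fluctuation theorems of Sagawa and Ueda~\cite{SU}. This balance is not tight at low rates. To reach all distortions we combine it with a second inequality, for concave functions of the conditional variance.

Section~\ref{sec:setup} defines the problem, Section~\ref{sec:main} states the main result, and Section~\ref{sec:bio} treats biomolecular control. The proofs are in the appendices.

\subsubsection*{Notation}
Logarithms are natural, $x^+=\max(x,0)$, and $[x]_a^b$ is the point of $[a,b]$ nearest to $x$. The history of a process is $X^t=\{X(s)\}_{s\le t}$. For a process written without a time argument and outside a time integral, $\E[X]=\lim_{t\to\infty}\E[X(t)]$ is its stationary mean. We write $\Phi(t,s)=\exp(-\int_s^t\mu(u)\,du)$.

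\section{Continuous-time control}\label{sec:setup}

\subsection{Operational problem setup}
Let $W$ be a Wiener process for a filtration $\{\mathcal F_t\}$. Let $X$ solve \eqref{eq:ou} from an $\mathcal F_0$-measurable $X(0)\sim\mathcal N(x^\star,p_0)$, where $x^\star\ge0$ and $p_0>0$.

A \emph{policy} consists of an adapted process $Y$, the \emph{record} of what the controller knows, together with an action $U=(\lambda,\mu,\sigma)$ and an estimate $\hat X$ that are progressively measurable for the filtration of $Y$. Histories of $Y$ take values in standard Borel spaces. Both filtrations are completed and assumed right-continuous. The initial value $Y(0)$ is a random \emph{seed}, independent of $X(0)$ and shared with the sensor. We fix $0\le\mu_-\le\mu_+<\infty$ with $\mu_+>0$, and require
\begin{equation}\label{eq:adm}
\mu_-\le\mu(t)\le\mu_+,\qquad \sigma(t)\ge0,\qquad \E\int_0^T(\lambda^2+\sigma^2)\,dt<\infty\quad\text{for all }T.
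\end{equation}
These conditions give $\E\sup_{t\le T}X(t)^2<\infty$. We write
\[
\bar X(t)=\E[X(t)\mid Y^t],\qquad p(t)=\Var[X(t)\mid Y^t].
\]

A policy has \emph{distortion} at most $D$ if $\limsup_t\E[(X(t)-\hat X(t))^2]\le D$. It has \emph{cost} at most $D$ if $\E[X]=x^\star$ and $\limsup_t\Var[X(t)]\le D$. The second condition implies the first with $\hat X\equiv x^\star$.

\subsection{Directed mutual information}
\begin{defn}[cf.~\cite{WKP} and {\cite[Def.~1]{NXKD}}]
With $t_k=kT/n$, let
\begin{equation}\label{eq:di}
I(X^T\to Y^T)=\liminf_{n\to\infty}\sum_{k=1}^nI(X^{t_k};Y^{t_k}\mid Y^{t_{k-1}}).
\end{equation}
The \emph{rate} of the policy is $R=\limsup_{T\to\infty}\frac1TI(X^T\to Y^T)$.
\end{defn}

The choice $Y=U$ gives the quantity in the rate-cost function of~\cite{NXKD}. The choice $Y=(\hat X,U)$, with $U$ a causal function of $\hat X$ and the seed, gives the quantity $I(X^T\to\hat X^T\|U^{T-})$ in their rate-distortion function. A seed can be stored in the value $\lambda(0)$, which does not affect the state.

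Call $\bar W$ a \emph{driving process} if it is a Wiener process with $\sigma\,d\bar W=\sigma\,dW$, where the filtration may be enlarged by an independent Wiener process. The process $W$ itself is one. The next result is a continuous-time counterpart of discrete-time relations in~\cite{DSO}. It requires neither a delay in the loop nor a lower bound on $\sigma$.

\begin{prop}\label{prop:noise}
For every policy there is a driving process $\bar W$ such that, for all $T$,
\[
I(X^T\to Y^T)\ge I(X(0),\bar W^T;Y^T).
\]
\end{prop}
The proof is in Appendix~\ref{app:A}.

\subsection{Rate-cost function}
The expression \eqref{eq:old} depends on the statistics of $\mu$ and $\sigma$, so we fix such statistics before minimizing the rate. Let $m\in[\mu_-,\mu_+]$, and let $S\ge0$ be a random variable with $0<\E[S^2]<\infty$.

\begin{defn}\label{def:rd}
Consider the policies for which $\E[\mu]=m$ and $\sigma(t)\to S$ in distribution. The \emph{rate-distortion function} $\mathbb R_e(D)$ is the infimum of $R$ over those with distortion at most $D$. The \emph{rate-cost function} $\mathbb R(D)$ is the infimum over those with cost at most $D$.
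\end{defn}

Clearly $\mathbb R(D)\ge\mathbb R_e(D)$. The rate-cost function of~\cite{NXKD} further restricts to $Y=U$ and $\lambda\ge0$, so our lower bounds apply to it as well.

\subsection{Channel capacity}\label{sec:awgn}
We use the following consequence of Girsanov's theorem, due to F\"ollmer (apply~\cite[Prop.~1]{Leh} conditionally on $\zeta$). If $B$ is a Wiener process for some filtration, $\zeta$ is measurable at time $s$, and $V$ is progressive, then
\begin{equation}\label{eq:fol}
I\Big(\zeta;\Big\{B(t)-B(s)+\int_s^tV\,du\Big\}_{s\le t\le T}\Big)\le\frac12\E\int_s^TV^2dt .
\end{equation}

A policy operates \emph{over the AWGN channel of capacity $\C$} if its record consists of the seed and $dZ=Vdt+dB$, subject to the average power constraint $\limsup_T\frac1T\E\int_0^TV^2dt\le2\C$. Here $B$ is a Wiener process independent of $\zeta=(X(0),W,Y(0))$, the input $V$ is a causal function of $X$ and $Y$, and the loop has a strong solution. By \eqref{eq:fol},
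\begin{equation}\label{eq:cap}
\limsup_{T\to\infty}\tfrac1TI(X(0),W^T;Y^T)\le\C .
\end{equation}
Our converses use the rate only through Proposition~\ref{prop:noise}. For such policies they therefore hold with $\C$ in place of $R$.

\section{Main result}\label{sec:main}

Define
\begin{equation}\label{eq:mustar}
\mu^\star=[cS]_{\mu_-}^{\mu_+},\qquad\text{with $c\ge0$ chosen so that }\E[\mu^\star]=m.
\end{equation}
If no finite $c$ works, put $c=\infty$, let $\mu^\star=\mu_+$ on $\{S>0\}$, and give $\mu^\star$ the constant value on $\{S=0\}$ that makes its mean $m$. For $\theta>0$ let
\begin{equation}\label{eq:Dtheta}
D(\theta)=\E\Big[\min\Big\{\theta S,\ \frac{S^2}{2\mu^\star}\Big\}\Big],
\end{equation}
where the minimum is $\theta S$ if $\mu^\star=0$. This continuous function rises from $0$ to a limit $D_{\max}\in(0,\infty]$, and is strictly increasing while below that limit.

\begin{thm}\label{thm:main}
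In the setting of Definition~\ref{def:rd}, let $0<D<D_{\max}$, and let $\theta$ solve $D(\theta)=D$. Then
\begin{equation}\label{eq:main}
\mathbb R_e(D)=\E\Big[\Big(\frac{S}{2\theta}-\mu^\star\Big)^+\Big].
\end{equation}
For $D\ge D_{\max}$, $\mathbb R_e(D)=0$. These statements hold with or without the restriction $\lambda\ge0$. If $\lambda$ may take either sign, then $\mathbb R(D)=\mathbb R_e(D)$. The infima are approached by linear Gaussian policies in which $(\mu,\sigma)$ follows a slow periodic schedule.
\end{thm}

\begin{proof}
The converse is Theorem~\ref{thm:conv} below, applied with an explicit weight $\alpha$ that reduces the problem to a pointwise inequality (Appendix~\ref{app:conv}). Achievability uses a Kalman-Bucy filter whose error variance tracks the minimum in \eqref{eq:Dtheta} (Appendix~\ref{app:ach}).
\end{proof}

Formula \eqref{eq:main} is a reverse water-filling in which the water level $\theta S$ is proportional to the noise magnitude. No information is spent when the uncontrolled variance $S^2/(2\mu^\star)$ lies below that level. The multiplicative action is also allotted in proportion to $S$, as far as its range permits.

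\begin{cor}\label{cor:strict}
Let $\E[S^2]>2mD$. Then $\mathbb R_e(D)\le\E[S^2]/(2D)-m$, with equality if and only if $S$ is almost surely constant.
\end{cor}

The failure of \eqref{eq:old} can be checked by hand. Let $\mu\equiv1$ and $\lambda\equiv x^\star$, and draw $\sigma$ once from $\{1,3\}$ with equal probabilities. Observe $\sqrt\rho\,Xdt+dB$, with $\rho=8$ if $\sigma=1$ and $\rho=40/3$ if $\sigma=3$. The Kalman-Bucy error variance converges to the positive root of $\sigma^2-2p-\rho p^2$, which is $1/4$ or $3/4$. The information rate $\rho p/2$ is $1$ or $5$. Thus $D=1/2$ and $R=3$, while \eqref{eq:old} equals $4$. This policy meets all hypotheses of~\cite[Th.~1]{NXKD}. The gap in that proof is in~\cite[eq.~(51)]{NXKD}, where a random conditional variance, which may be correlated with $\sigma$, is replaced by a number inside an expectation.

In fact no positive lower bound can depend on $\E[\sigma^2]$, $\E[\mu]$ and $D$ alone. If $S$ takes one positive value with probability $q$ and is zero otherwise, then \eqref{eq:main} is at most $q\,\E[S^2]/(2D)$.

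The general converse is as follows.

\begin{thm}\label{thm:conv}
Consider any policy with rate $R<\infty$ and distortion at most $D<\infty$. Then $p(t)>0$ a.s.\ for each $t$. For every continuous $\alpha\colon(0,\infty)\to[0,\infty)$ such that $\frac1{2p}-\alpha(p)$ is nonnegative and nonincreasing,
\begin{equation}\label{eq:master}
R\ge\limsup_{T\to\infty}\frac1T\,\E\int_0^T\alpha(p)\,(\sigma^2-2\mu p)\,dt .
\end{equation}
In particular, when the stationary means below exist and the denominators are positive,
\begin{align}
R&\ge\frac{\E[\sigma]^2}{2D}-\E[\mu],\label{eq:first}\\
R&\ge\frac{\E[\sigma^2]^2}{2\,\E[\sigma^2(X-\hat X)^2]}-\E[\mu].\label{eq:second}
\end{align}
\end{thm}

By \eqref{eq:second}, the bound \eqref{eq:old} does hold for policies in which $\sigma^2$ and the squared error are not positively correlated. The bound \eqref{eq:first} remains sharp when more is prescribed than in Definition~\ref{def:rd}.

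\begin{prop}\label{prop:sharp}
Let $(\mu,\sigma)$ be a measurable stationary process with values in $[\mu_-,\mu_+]\times[0,\infty)$ and $0<\E[\sigma^2]<\infty$.
\begin{enumerate}
\item Suppose $2D\mu(0)\le\sigma(0)\E[\sigma]$ a.s. Among policies in which $(\mu(t),\sigma(t))$ has this joint law for all $t$, the infimum of the rate at distortion $D$ is the right side of \eqref{eq:first}.
\item Suppose the whole process is prescribed and is part of the seed. Then the infimum of the rate at distortion $D$ is $(1+o(1))\,\E[\sigma]^2/(2D)$ as $D\to0$.
\end{enumerate}
\end{prop}

By the second part, \eqref{eq:old} fails at small $D$ for every such process with $\Var[\sigma(0)]>0$, even though the controller has no influence on the noise. The proofs of all these statements are in Appendix~\ref{app:B}.

\section{Biomolecular control}\label{sec:bio}

Let molecules be produced at rate $\lambda\ge0$, and let each be degraded at rate $\mu\in[0,\mu_+]$. The diffusion model of~\cite[Sec.~IV]{NXKD} for the copy number is \eqref{eq:ou} with
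\begin{equation}\label{eq:bio}
\sigma^2=\lambda+\frac{\mu N}{\gamma},\qquad \gamma=\frac{N\,\E[\mu]}{\E[\mu X]},\qquad \E[X]=N=\ell\,\E[\lambda].
\end{equation}
Here $N$ is the mean copy number, $\ell$ is the mean lifetime, and $\gamma$ is the degradation efficiency. The stationary means are required to exist, and we take $X(0)\sim\mathcal N(N,N)$. The Fano factor is $F=\limsup_t\Var[X(t)]/N$. Let $F_N(\C)$ be its infimum over the policies that satisfy \eqref{eq:bio} and have rate at most $\C$.

It is stated in~\cite[eq.~(22), Prop.~3]{NXKD} that $F\ge1/(\ell\C+\gamma)$, and that the optimum over an AWGN channel is $1/(1+\ell\C)$. The next theorem corrects both statements.

\begin{thm}\label{thm:fano}
Fix $\ell>0$, $\C>0$ and $\mu_+\ge1/\ell$. In the model \eqref{eq:bio},
\begin{equation}\label{eq:fano}
\lim_{N\to\infty}F_N(\C)=\frac1{\ell\mu_+\,(1+\ell\C)} .
\end{equation}
The same limit holds for control over the AWGN channel of capacity $\C$ with an average power constraint. It is approached by policies with $\gamma=1$.
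\end{thm}

The proof is in Appendix~\ref{app:C}. The near-optimal policy runs production and degradation at full turnover for a fraction $1/(\ell\mu_+)$ of the time. At the end of each active period it spends a bounded amount of information to bring $X$ close to $N$. It then turns both reactions off, which also turns off the noise. When $\ell\mu_+=1$ there are no pauses, and \eqref{eq:fano} is the value found in~\cite{LVP}.

It is asked in~\cite{NXKD} whether one can gain by raising $\gamma$ through negative correlation between $\mu$ and $X$. The proof shows that every policy with $F\le1$ has $|\gamma-1|\le\ell\mu_+/\sqrt N$, whatever the channel. At large copy number, the gain in \eqref{eq:fano} comes from the timing of degradation.

\section{Conclusion}
We determined the rate-distortion function of the scalar system \eqref{eq:ou} for a bounded multiplicative action with prescribed mean and a prescribed square-integrable noise law. We also found the large-copy-number limit of the least Fano factor in the diffusion model \eqref{eq:bio} under an average rate constraint. We have not determined the rate-distortion function for a prescribed joint law of $(\mu,\sigma)$ beyond these cases and Proposition~\ref{prop:sharp}. Theorem~\ref{thm:fano} makes no claim about peak power constraints or about the discrete birth-death chain.

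\appendices

\section{Proof of Proposition~\ref{prop:noise}}\label{app:A}

Adjoin an independent Wiener process $W'$. For $\epsilon\ge0$ define
\[
dW_\epsilon=\ind\{\sigma>\epsilon\}\,dW+\ind\{\sigma\le\epsilon\}\,dW'.
\]
By L\'evy's characterization each $W_\epsilon$ is a Wiener process, and $\bar W=W_0$ is a driving process.

Fix $\epsilon>0$ and $n$. On each interval $(t_{k-1},t_k]$, let $\lambda_n$ and $\mu_n$ be the averages of $\lambda$ and $\mu$ over the preceding interval, and let them be zero for $k=1$. Define
\[
d\tilde W=\frac{\ind\{\sigma>\epsilon\}}{\sigma}\big(dX-(\lambda_n-\mu_nX)dt\big)+\ind\{\sigma\le\epsilon\}\,dW'=dW_\epsilon+e_n\,dt,
\]
where $|e_n|\le\epsilon^{-1}|\lambda-\lambda_n-(\mu-\mu_n)X|$. The averages converge pathwise in $L^2[0,T]$ and do not increase the $L^2$ norm. Hence $\E\int_0^Te_n^2dt\to0$ by dominated convergence.

The path of $X$ determines $\sigma$ at almost every time through its quadratic variation. So $A_k=(X(0),\tilde W^{t_k})$ is a function of $(X^{t_k},Y^{t_{k-1}},W')$. As $W'$ is independent of $(X,Y)$,
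\[
I(A_k;Y^{t_k}\mid Y^{t_{k-1}})\le I(X^{t_k};Y^{t_k}\mid Y^{t_{k-1}}).
\]
The chain rule and \eqref{eq:fol}, with $\zeta=(A_{k-1},Y^{t_{k-1}})$, give
\[
I(A_k;Y^{t_{k-1}})\le I(A_{k-1};Y^{t_{k-1}})+\frac12\E\int_{t_{k-1}}^{t_k}e_n^2\,dt .
\]
The two left sides add up to $I(A_k;Y^{t_k})$, and $I(A_0;Y(0))=0$. By induction,
\[
I(X(0),\tilde W^T;Y^T)\le\sum_{k=1}^nI(X^{t_k};Y^{t_k}\mid Y^{t_{k-1}})+\frac12\E\int_0^Te_n^2\,dt .
\]
In probability and uniformly on $[0,T]$, $\tilde W\to W_\epsilon$ as $n\to\infty$, and $W_\epsilon\to\bar W$ as $\epsilon\to0$. Relative entropy is jointly lower semicontinuous under weak convergence~\cite[Lemma~1.4.3]{DE}. Taking the two limits in this order proves the claim. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:conv}}\label{app:B}

\subsection{An information inequality}

\begin{lem}\label{lem:info}
Let $\bar W$ be a driving process with $J_T=I(X(0),\bar W^T;Y^T)<\infty$. Let $\phi$ be a bounded $C^1$ function with bounded derivative. Let $\kappa$ and $z$ be progressive for the record, with $\E\int_0^T\kappa^2dt<\infty$. Then $\log p(T)$ is integrable, and
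\begin{equation}\label{eq:info}
J_T\ge\frac12\E\log\frac{p_0}{p(T)}+\E\int_0^T\Big(\kappa\sigma\phi'(X-z)-\frac{\kappa^2}2\phi(X-z)^2-\mu\Big)dt .
\end{equation}
\end{lem}

\begin{proof}
Let $P$ be the joint law of $(X(0),\bar W^T)$ and $Y^T$, and let $Q$ be the product of these two marginals. Under both measures define the state by
\[
X(t)=\Phi(t,0)\Big(X(0)+\int_0^t\Phi(s,0)^{-1}(\lambda\,ds+\sigma\,d\bar W)\Big).
\]
Each stochastic integral in this proof has one version that serves both measures. Indeed, under each measure it is the limit in probability of the same finite sums, obtained by replacing the integrand with its average over the preceding cell of a fine grid.

Let $\pi_0$ be the density of $X(0)$, and let $\pi_T$ be the density of $\mathcal N(\bar X(T),p(T)+\epsilon)$, which is a function of $Y^T$. With $\phi$ and $\phi'$ evaluated at $X-z$, set
\begin{align*}
\mathcal E&=\exp\Big(\int_0^T\kappa\phi\,d\bar W-\frac12\int_0^T\kappa^2\phi^2dt\Big),\\
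G&=\log\frac{\pi_T(X(T))}{\pi_0(X(0))}+\int_0^T(\kappa\sigma\phi'-\mu)\,dt+\log\mathcal E .
\end{align*}

We claim that $\E_Q[e^G]\le1$. Condition on $Y^T$ under $Q$. Then $\lambda,\mu,\sigma,\kappa,z$ and $\pi_T$ are deterministic, and $\mathcal E$ satisfies Novikov's condition. Under the measure tilted by $\mathcal E$, the variable $X(0)$ keeps its law, $W^\dagger=\bar W-\int\kappa\phi\,dt$ is a Wiener process independent of it, and
\[
dX=\big(\lambda-\mu X+\kappa\sigma\phi(X-z)\big)dt+\sigma\,dW^\dagger .
\]
For a fixed path of $\int\sigma\,dW^\dagger$ this is an ordinary integral equation. Its drift is $C^1$ in the state, with derivative bounded by an integrable function of time. Hence $X(T)=\Gamma(X(0))$ for a $C^1$ map $\Gamma$ that depends only on $W^\dagger$, and
\[
\Gamma'(X(0))=\exp\int_0^T(\kappa\sigma\phi'-\mu)\,dt>0 .
\]
The conditional expectation of $e^G$ is therefore the tilted expectation of $\int\pi_T(\Gamma(x))\Gamma'(x)\,dx$, which is at most $1$. This proves the claim.

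Under $P$, $G$ is integrable and its stochastic integral has mean zero. The Donsker-Varadhan inequality~\cite[Lemma~1.4.3]{DE} gives $J_T\ge\E_P[G]-\log\E_Q[e^G]\ge\E_P[G]$. Also
\[
\E_P\log\frac{\pi_T(X(T))}{\pi_0(X(0))}\ge\frac12\E\log\frac{p_0}{p(T)+\epsilon}.
\]
Letting $\epsilon\downarrow0$ proves \eqref{eq:info} and $\E\log p(T)>-\infty$. Since $\E[p(T)]<\infty$, $\log p(T)$ is integrable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Take $\bar W$ from Proposition~\ref{prop:noise}. As $J_T$ is nondecreasing and $R<\infty$, every $J_T$ is finite. By Lemma~\ref{lem:info}, $p(t)>0$ a.s.

Apply \eqref{eq:info} with $z=\bar X$, $\kappa=\min(\sigma/p,j)$ and $\phi(x)=K\tanh(x/K)$. Let $K\to\infty$ by dominated convergence and condition on $Y^t$; the integrand becomes $\kappa\sigma-\kappa^2p/2-\mu$. Monotone convergence as $j\to\infty$ then gives
\begin{equation}\label{eq:balance}
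J_T\ge\frac12\E\log\frac{p_0}{p(T)}+\E\int_0^T\frac{\sigma^2-2\mu p}{2p}\,dt .
\end{equation}
In particular $\E\int_0^T\sigma^2/p\,dt<\infty$.

Next we bound the growth of $p$. Let $Q_2(t)=\E[X(t)^2\mid Y^t]$. By It\^o's formula and the tower property, the processes
\[
M=\bar X-\int(\lambda-\mu\bar X)\,dt\qquad\text{and}\qquad Q_2-\int(2\lambda\bar X-2\mu Q_2+\sigma^2)\,dt
\]
are martingales for the record. Take c\`adl\`ag versions. Then $p=Q_2-\bar X^2$ satisfies
\begin{equation}\label{eq:dp}
dp=(\sigma^2-2\mu p)\,dt-d[M]+dM',
\end{equation}
where $[M]$ is the quadratic variation and $M'$ is a local martingale.

Put $g(x)=\frac1{2x}-\alpha(x)$, $g_j(x)=g(\max(x,1/j))$ and $f_j(x)=\int_{p_0}^xg_j$. The function $f_j$ is concave, nondecreasing, $C^1$, and bounded below on $[0,\infty)$. For a concave $C^1$ function of a semimartingale, $f_j(p(t))-f_j(p_0)\le\int_0^tf_j'(p(s-))\,dp(s)$~\cite[Ch.~IV, Th.~66]{Pro}. Insert \eqref{eq:dp}, drop the nonpositive term in $d[M]$, localize, and use Fatou's lemma. This gives
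\[
\E[f_j(p(T))]\le\E\int_0^Tg_j(p)(\sigma^2-2\mu p)\,dt .
\]
Since $0\le g_j(x)\le1/(2x)$, the two integrands are dominated by $\frac12|\log(p(T)/p_0)|$ and $\sigma^2/(2p)+\mu_+$. So we may let $j\to\infty$. Combining the result with \eqref{eq:balance},
\[
J_T\ge\E\int_0^T\alpha(p)(\sigma^2-2\mu p)\,dt-\E\int_{p_0}^{p(T)}\alpha(x)\,dx .
\]
The last expectation is at most $\frac12\log(1+\E[p(T)]/p_0)$, and $\limsup_T\E[p(T)]\le D$. Dividing by $T$ proves \eqref{eq:master}.

Finally take $\alpha(p)=1/(2p)$. At each time $t$, the Cauchy-Schwarz inequality shows that $\E[\sigma(t)^2/p(t)]$ is at least
\[
\frac{\E[\sigma(t)]^2}{\E[p(t)]}\qquad\text{and at least}\qquad\frac{\E[\sigma(t)^2]^2}{\E[\sigma(t)^2p(t)]}.
\]
Since $p(t)\le\E[(X(t)-\hat X(t))^2\mid Y^t]$, we obtain \eqref{eq:first} and \eqref{eq:second}. \qed

\subsection{The converse in Theorem~\ref{thm:main}}\label{app:conv}

Let $D=D(\theta)<D_{\max}$, and put
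\[
\beta=\frac1{2\theta^2},\qquad\eta=\min\Big\{1,\frac1{(2\theta c)^2}\Big\}.
\]
For $s,b\ge0$ define the continuous nonnegative function
\begin{equation}\label{eq:psi}
\psi(s,b)=\inf_{y>0,\ y\ge b/\beta}\Big\{\frac{s^2}{2y}+\beta y\Big\}-b
=\Big(\frac s{2\theta}-b\Big)^++\beta\min\Big\{\theta s,\frac{s^2}{2b}\Big\}.
\end{equation}
Both expressions equal $s/\theta-b$ if $s\ge2\theta b$, and $\beta s^2/(2b)$ otherwise. Let
\[
\Lambda(s)=\min_{\mu_-\le b\le\mu_+}\{\psi(s,b)+\eta b\}.
\]
For $s>0$, the derivative of $\psi(s,b)+\eta b$ in $b$ is $\eta-\min\{1,s^2/(2\theta b)^2\}$. It is nonpositive for $b<cs$ and nonnegative for $b>cs$, so $[cs]_{\mu_-}^{\mu_+}$ is a minimizer. For $s=0$ the function is $\eta b$, and $\eta=0$ when $c=\infty$. In every case $\mu^\star$ attains $\Lambda(S)$. Hence
\begin{equation}\label{eq:Lambda}
\E[\Lambda(S)]=\E\Big[\Big(\frac S{2\theta}-\mu^\star\Big)^+\Big]+\beta D+\eta m .
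\end{equation}

For $p>0$ set
\[
b(p)=[\beta p/\eta]_{\mu_-}^{\mu_+},\qquad y(p)=\max\{p,\ b(p)/\beta\},\qquad\alpha(p)=\frac1{2y(p)},
\]
with $b(p)=\mu_+$ if $\eta=0$. Then
\[
\frac1{2p}-\alpha(p)=\frac12\Big(\frac1p-\Big[\frac\eta p\Big]_{\beta/\mu_+}^{\beta/\mu_-}\Big)^+ .
\]
As $\eta\le1$, this is a nondecreasing function of $1/p$. So $\alpha$ is allowed in Theorem~\ref{thm:conv}.

We claim that for all $s\ge0$, $p>0$ and $\mu\in[\mu_-,\mu_+]$,
\begin{equation}\label{eq:point}
\alpha(p)(s^2-2\mu p)+\beta p+\eta\mu\ge\Lambda(s).
\end{equation}
Write $b=b(p)$ and $y=y(p)$. The left side is affine in $\mu$ with slope $\eta-p/y$.
\begin{itemize}
\item If the slope is positive, then $y>p$, so $y=b/\beta$ and $\eta b>\beta p$. This forces $b=\mu_-$.
\item If the slope is negative, then $\eta b\le\eta\beta y<\beta p$. This forces $b=\mu_+$.
\end{itemize}
Thus the left side is smallest at $\mu=b$. Since $y=p$ or $\beta y=b$, its value there is
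\[
\frac{s^2}{2y}+\Big(\beta-\frac by\Big)p+\eta b=\frac{s^2}{2y}+\beta y-b+\eta b\ \ge\ \psi(s,b)+\eta b\ \ge\ \Lambda(s).
\]
This proves \eqref{eq:point}.

Now take a policy as in Definition~\ref{def:rd} with finite rate and distortion at most $D$. Since $\Lambda$ is continuous and nonnegative, $\liminf_t\E[\Lambda(\sigma(t))]\ge\E[\Lambda(S)]$. By \eqref{eq:master} and \eqref{eq:point}, $R\ge\E[\Lambda(S)]-\beta D-\eta m$. By \eqref{eq:Lambda}, this is the right side of \eqref{eq:main}. \qed

\subsection{Linear Gaussian policies}

Let $\mu$, $\sigma$ and a bounded gain $\rho\ge0$ be processes determined by the seed. Let $X^\circ$ solve \eqref{eq:ou} with $\lambda=\mu x^\star$. Let the record consist of the seed and $d\tilde Z=\sqrt\rho\,X^\circ dt+dB$, where $B$ is an independent Wiener process.

By the Kalman-Bucy theorem, applied given the seed, the conditional mean and variance of $X^\circ$ satisfy
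\begin{equation}\label{eq:ric}
d\bar X^\circ=\mu(x^\star-\bar X^\circ)\,dt+\sqrt\rho\,p\,dZ,\qquad \dot p=\sigma^2-2\mu p-\rho p^2 .
\end{equation}
The innovation $dZ=\sqrt\rho\,(X^\circ-\bar X^\circ)dt+dB$ is a Wiener process for the record, and together with the seed it generates the record. The record can therefore be delivered over an AWGN channel with input power $\E[\rho(t)p(t)]$.

\begin{lem}\label{lem:lin}
Let $d>0$.
\begin{enumerate}
\item Let $X$ be any system \eqref{eq:ou} driven by the same $W$, with $X(0)$ a function of $X^\circ(0)$, whose action at time $t$ is a function of $Y^{(t-d)^+}$. Then $I(X^T\to Y^T)\le\frac12\E\int_0^T\rho p\,dt$, with $p$ from \eqref{eq:ric}.
\item Put $v(t)=p((t-2d)^+)+\int_{(t-2d)^+}^t\sigma^2ds$. There is a process $w$, with $w(t)$ a function of $Y^{(t-d)^+}$, that has the following properties given the seed. The variable $w(t)$ is centered Gaussian with variance at most $v(t)/d^2$. Under $\lambda=\mu x^\star+w$, the state $X(t)$ has mean $x^\star$ and variance at most $v(t)$.
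\end{enumerate}
\end{lem}

\begin{proof}
1) If $T/n\le d$, then $X^{t_k}$ is a function of $(X^\circ(0),W^T,Y^{t_{k-1}})$. By the chain rule, the sum in \eqref{eq:di} is at most $I(X^\circ(0),W^T;\tilde Z^T\mid Y(0))$. Duncan's theorem~\cite{Dun} states that the information carried by a square-integrable signal in independent white noise is half its integrated causal mean-square error. Here that is $\frac12\E\int_0^T\rho p\,dt$.

2) Let
\[
w(t)=-\frac1d\int_{(t-2d)^+}^{(t-d)^+}\Phi(t,s)\sqrt{\rho(s)}\,p(s)\,dZ(s).
\]
Then $X(t)=X^\circ(t)+\int_0^t\Phi(t,u)w(u)\,du$, so the conditional variance is still $p$. By the stochastic Fubini theorem,
\[
\bar X(t)-x^\star=\int_0^t\Big[2-\frac{t-s}d\Big]_0^1\,\Phi(t,s)\sqrt{\rho(s)}\,p(s)\,dZ(s).
\]
Both variance bounds follow from $\Phi\le1$ and $p(t)+\int_{(t-2d)^+}^t\rho p^2ds\le v(t)$, which is a consequence of \eqref{eq:ric}.
\end{proof}

\begin{lem}\label{lem:slow}
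Let $(\mu,\sigma,\rho,a)$ be a nonnegative measurable stationary process. Assume that $\mu$ and $\rho$ are bounded, $\rho,a\ge\epsilon>0$, $\E[\sigma^2+a^2]<\infty$, and $\sigma^2\le2\mu a+\rho a^2$. Let $p_L\ge0$ be absolutely continuous, start from a constant, and satisfy $\dot p_L\le\sigma^2-2\mu p_L-\rho p_L^2$, with the coefficients evaluated at time $t/L$. Then
\[
\lim_{L\to\infty}\limsup_{t\to\infty}\E\big[(p_L(t)-a(t/L))^+\big]=0 .
\]
\end{lem}

\begin{proof}
Fix $t$, and put $\bar a=a(t/L)$ and $\delta(s)=p_L(s)-\bar a$. With coefficients at time $s/L$,
\[
\dot\delta\le h(s)-2(\mu+\rho\bar a)\delta,\qquad h(s)=\sigma^2-2\mu\bar a-\rho\bar a^2 .
\]
Hence $\frac d{ds}\delta^+\le h^+-2\epsilon^2\delta^+$ almost everywhere. As $h(t)\le0$, stationarity gives $\E[h(t-u)^+]\le\omega(u/L)$, where
\[
\omega(r)=\E\big[|\sigma(0)^2-\sigma(r)^2|+2a(r)|\mu(0)-\mu(r)|+a(r)^2|\rho(0)-\rho(r)|\big].
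\]
The limit superior in the statement is thus at most $\int_0^\infty e^{-2\epsilon^2u}\omega(u/L)\,du$. The function $\omega$ is bounded. A measurable stationary process is continuous in probability, so $\omega(r)\to0$ as $r\to0$ by uniform integrability. Dominated convergence completes the proof.
\end{proof}

\subsection{Achievability in Theorem~\ref{thm:main}}\label{app:ach}

Let $(\mu,\sigma)$ be any stationary process as in Proposition~\ref{prop:sharp}. For $\vartheta>0$ put
\[
p^\star=\min\Big\{\vartheta\sigma,\frac{\sigma^2}{2\mu}\Big\},\qquad\rho^\star=\frac1{\vartheta^2}\Big(1-\frac{2\vartheta\mu}\sigma\Big)^+,
\]
both being zero when $\sigma=0$. Then
\[
\sigma^2=2\mu p^\star+\rho^\star(p^\star)^2,\qquad\tfrac12\rho^\star p^\star=\Big(\frac\sigma{2\vartheta}-\mu\Big)^+ .
\]
Use the gain $\rho=\rho^\star+\epsilon$, and slow the schedule down by the factor $L$. Apply Lemma~\ref{lem:lin}, and Lemma~\ref{lem:slow} with $a=p^\star+\epsilon$. For any $\epsilon'>0$, taking $\epsilon$ small and then $L$ large gives
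\begin{equation}\label{eq:ach}
\text{distortion}\le\E[p^\star]+\epsilon',\qquad R\le\E\Big[\Big(\frac\sigma{2\vartheta}-\mu\Big)^+\Big]+\epsilon'.
\end{equation}
This policy has $\lambda=\mu x^\star\ge0$. With $\lambda=\mu x^\star+w$ instead, the rate obeys the same bound, and the cost is at most $\E[p^\star]+\epsilon'+2d\,\E[\sigma^2]$, where $d>0$ is arbitrary.

For Theorem~\ref{thm:main}, let $\sigma(t)$ be the quantile function of $S$ evaluated at the fractional part of $t+\Theta$, where the seed $\Theta$ is uniform on $[0,1)$. Let $\mu(t)$ be the corresponding value of $\mu^\star$. Then $\E[p^\star]=D(\vartheta)$, and \eqref{eq:ach} meets the distortion or cost constraint whenever $D(\vartheta)<D$ and $\epsilon',d$ are small.

Let $\vartheta$ increase to $\bar\theta=\sup\{\vartheta:D(\vartheta)<D\}$. If $D<D_{\max}$, then $\bar\theta=\theta$ and the rate bound tends to \eqref{eq:main}. If $D\ge D_{\max}$, then either $\bar\theta=\infty$, or $D(\bar\theta)=D_{\max}$ and so $S\le2\bar\theta\mu^\star$ a.s. In both cases the rate bound tends to zero. \qed

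\subsection{Proofs of Corollary~\ref{cor:strict} and Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
If $S$ is constant, then $\mu^\star=m$ and $\theta=D/S$, so equality holds. Suppose $S$ is not constant. If $D\ge D_{\max}$, strict inequality is immediate. Otherwise put $\bar s^2=\E[S^2]$. By \eqref{eq:Lambda},
\[
\mathbb R_e(D)\le\E[\psi(S,m)]-\beta D\le\psi(\bar s,m)-\beta D\le\frac{\bar s^2}{2D}-m .
\]
The second step is Jensen's inequality, since $\psi$ is concave in $s^2$ by \eqref{eq:psi}. The third holds because $\psi(\bar s,m)$ is the minimum of $\bar s^2/(2p)-m+\beta p$ over $0<p\le\bar s^2/(2m)$, and $p=D$ is an interior point of that range. Equality in the third step forces $D=\theta\bar s$, and hence $\bar s>2\theta m$. But then $\psi(s,m)$ is strictly concave in $s^2$ near $\bar s^2$, so the second step is strict.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
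Both lower bounds follow from \eqref{eq:first}. For the first part, use \eqref{eq:ach} with $\vartheta\uparrow D/\E[\sigma]$.

For the second part, use the constant gain $\rho=\vartheta^{-2}$. By \eqref{eq:ric}, $\tilde p(t)=p(\vartheta t)/\vartheta$ satisfies $\frac d{dt}\tilde p\le\sigma(\vartheta t)^2-\tilde p^2$. Apply Lemma~\ref{lem:slow} to the process $(0,\sigma,1,\sigma+\epsilon)$, with $\epsilon\le1$ and $L=1/\vartheta$. For small $\vartheta$, the distortion is at most $\vartheta(\E[\sigma]+2\epsilon)$ and the rate is at most $(\E[\sigma]+2\epsilon)/(2\vartheta)$. Take $\vartheta=D/(\E[\sigma]+2\epsilon)$, let $D\to0$, and then let $\epsilon\to0$.
\end{proof}

\section{Biomolecular control: proofs}\label{app:C}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:fano}]
We may assume $F\le1$. Implied constants depend only on $\ell$, $\mu_+$ and $\C$. Put $\xi=X-N$. Since $\E[X(t)]$ is bounded, $\E[\mu X]=\E[\lambda]=N/\ell$. Hence
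\begin{equation}\label{eq:gamma}
\gamma=\ell\,\E[\mu],\qquad|\gamma-1|=\frac\ell N\big|\E[\mu\xi]\big|\le\frac{\ell\mu_+}{\sqrt N},\qquad\E[\sigma^2]=\frac{2N}\ell .
\end{equation}

Let $A=1+\ell\C$, $u=A/N$, $K=N^{3/4}$ and $\phi(x)=K\tanh(x/K)$. Since $\phi'=1-\phi^2/K^2$,
\[
H:=u\phi'-\frac{u^2}2\phi^2=u-\nu\phi^2,\qquad \nu=\frac u{K^2}+\frac{u^2}2=\frac{A^2}{2N^2}\big(1+O(N^{-1/2})\big).
\]
Write $\langle f\rangle$ for the limit of $\frac1T\E\int_0^Tf\,dt$ along a sequence $T\to\infty$ on which the finitely many bounded averages below converge. Apply Lemma~\ref{lem:info} with $z=N$ and $\kappa=u\sigma$, together with Proposition~\ref{prop:noise} or \eqref{eq:cap}. As $\E[p(T)]$ is bounded,
\begin{equation}\label{eq:CH}
\C+\E[\mu]\ge\langle\sigma^2H(\xi)\rangle .
\end{equation}

Now apply It\^o's formula to an antiderivative of $H$, which grows at most linearly. It gives $\langle(\lambda-\mu X)H\rangle=-\frac12\langle\sigma^2H'\rangle$. With \eqref{eq:bio},
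\[
\langle\sigma^2H\rangle=\Big(1+\frac1\gamma\Big)N\langle\mu H\rangle+\langle\mu\xi H\rangle-\frac12\langle\sigma^2H'\rangle .
\]
We have $|\phi(\xi)|\le\min(|\xi|,K)$, $|H'|\le2\nu K$ and $\langle\xi^2\rangle\le FN$. With \eqref{eq:gamma}, these give
\begin{align*}
N\langle\mu H\rangle&\ge A\,\E[\mu]-\nu\mu_+FN^2=\frac A\ell-\frac{A^2}2\mu_+F+O(N^{-1/2}),\\
|\langle\mu\xi H\rangle|&\le\mu_+\big(u\sqrt N+\nu KN\big)=O(N^{-1/4}),\\
|\langle\sigma^2H'\rangle|&\le4\nu KN/\ell=O(N^{-1/4}).
\end{align*}
So \eqref{eq:CH} yields $A/\ell\ge2A/\ell-A^2\mu_+F-O(N^{-1/4})$. That is,
\[
F\ge\frac1{\ell\mu_+A}-O(N^{-1/4}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{thm:fano}]
Fix $0<\C'<\C$ and $\epsilon>0$. Put $q=1/(\ell\mu_+)$ and $f=1/(1+\ell\C')$.

\emph{An auxiliary linear system.} Consider
\[
dx=(w-\mu_+x)\,d\tau+\sqrt{2\mu_+}\,dW,\qquad x(0)\sim\mathcal N(0,1),
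\]
with the record and the control $w$ of Lemma~\ref{lem:lin} for target $0$. Use a periodic gain that equals $\rho_1=2\mu_+(1-f)/f^2$ for $L$ time units and then $\rho_2$ for one unit. By \eqref{eq:ric}, $\dot p=2\mu_+(1-p)-\rho p^2$, so $p\le1$.

Under $\rho_1$, $p$ converges to $f$ exponentially fast, and $\frac12\rho_1f=\mu_+\ell\C'$. After time $\tau$ under $\rho_2$, we have $p\le\sqrt{2\mu_+/\rho_2}+1/(\rho_2\tau)$. Choose $\rho_2$ so that $p\le\epsilon$ on the last half unit of each cycle. Choose $d\le1/4$ with $4\mu_+d\le\epsilon$. By Lemma~\ref{lem:lin}, over each full cycle after the first:
\begin{itemize}
\item the average of $\frac12\rho p$ is $\mu_+\ell\C'+O(1/L)$;
\item the average of $\E[x(\tau)^2]$ is at most $f+\epsilon+O(1/L)$;
\item at the end of the cycle, $\E[x(\tau)^2]\le2\epsilon$.
\end{itemize}

After each cycle insert a pause of length $(L+1)(1/q-1)$. During a pause the clock $\tau$ stops and $\mu=w=\rho=0$. At all other times $\mu=\mu_+$. The seed starts the schedule at a uniformly distributed point of its period. Then $\E[\mu(t)]=q\mu_+=1/\ell$, and
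\begin{equation}\label{eq:virtual}
\limsup_{t\to\infty}\E[x(t)^2]\le qf+2\epsilon+O(1/L),\qquad\limsup_{t\to\infty}\tfrac12\E[\rho(t)p(t)]\le\C'+O(1/L).
\end{equation}
Fix $L$ so large that these bounds are at most $qf+3\epsilon$ and $\C$. None of these choices depends on $N$.

\emph{The plant.} Drive $x$ by the noise $W$ of the plant, with $x(0)=(X(0)-N)/\sqrt N$, and set
\[
\tilde w=[w]_{-\mu\sqrt N}^{\mu\sqrt N},\qquad\lambda=\mu N+\sqrt N\,\tilde w\ge0,\qquad\sigma^2=\lambda+\mu N .
\]
Outside the pauses $\sigma>0$, so the sensor can recover the increments of $W$ from $X$ and $U$, and can compute $x$. The action depends on the record with a delay of at least $d$. By Lemma~\ref{lem:lin} and \eqref{eq:virtual}, the policy has rate at most $\C$ and operates over the AWGN channel of capacity $\C$.

Given the seed, $w(t)$ is centered Gaussian, so $\tilde w(t)$ has mean zero and $X(t)$ has mean $N$. Hence $\E[\lambda]=\E[\mu X]=N/\ell$, and \eqref{eq:bio} holds with $\gamma=1$.

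The difference $\Delta=(X-N)/\sqrt N-x$ starts at zero and is constant during pauses. At other times,
\[
d\Delta=(\tilde w-w-\mu_+\Delta)\,d\tau+\Big(\sqrt{2\mu_++\tilde w/\sqrt N}-\sqrt{2\mu_+}\Big)dW .
\]
Here $(\tilde w-w)^2\le w^4/(\mu_+^2N)$, and the squared noise coefficient is at most $w^2/(2\mu_+N)$. Given the seed, the moments of $w$ are bounded uniformly in time and in $N$. Therefore, given the seed,
\[
\frac d{d\tau}\E[\Delta(\tau)^2]\le-\mu_+\E[\Delta(\tau)^2]+O(1/N),
\]
and $\E[\Delta(t)^2]=O(1/N)$ uniformly in $t$. It follows that $\limsup_NF_N(\C)\le qf+3\epsilon$. Letting $\epsilon\downarrow0$ and $\C'\uparrow\C$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LVP} I.~Lestas, G.~Vinnicombe, and J.~Paulsson, ``Fundamental limits on the suppression of molecular fluctuations,'' \emph{Nature}, vol.~467, pp.~174--178, 2010.

\bibitem{GP} A.~K. Gorbunov and M.~S. Pinsker, ``Prognostic epsilon entropy of a Gaussian message and a Gaussian source,'' \emph{Probl. Inf. Transm.}, vol.~10, no.~2, 1974.

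\bibitem{NXKD} Y.~Nakahira, F.~Xiao, V.~Kostina, and J.~C. Doyle, ``Rate-cost tradeoffs in continuous-time control with a biomolecular application,'' arXiv:2510.21612, 2025.

\bibitem{TSM} S.~Tatikonda, A.~Sahai, and S.~Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.

\bibitem{TEM} T.~Tanaka, P.~Mohajerin Esfahani, and S.~K. Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~1, 2018.

\bibitem{KH} V.~Kostina and B.~Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~11, 2019.

\bibitem{SCCL} P.~A. Stavrou, T.~Charalambous, C.~D. Charalambous, and S.~Loyka, ``Optimal estimation via nonanticipative rate distortion function and applications to time-varying Gauss-Markov processes,'' arXiv:1603.04172, 2016.

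\bibitem{SST} P.~A. Stavrou, M.~Skoglund, and T.~Tanaka, ``Sequential source coding for stochastic systems subject to finite rate constraints,'' arXiv:1906.04217, 2019.

\bibitem{TZUS} T.~Tanaka, V.~Zinage, V.~Ugrinovskii, and M.~Skoglund, ``Continuous-time channel gain control for minimum-information Kalman-Bucy filtering,'' arXiv:2202.02880, 2022.

\bibitem{ACK} E.~U. Atay, V.~Chandrasekaran, and V.~Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.

\bibitem{Lei} M.~P. Leighton, J.~M. Betancourt, T.~Emonet, B.~B. Machta, and M.~C. Abbott, ``Passive entropy rate bounds the information required for feedback control,'' arXiv:2607.16639, 2026.

\bibitem{MZ} E.~Mayer-Wolf and M.~Zakai, ``On a formula relating the Shannon information to the Fisher information for the filtering problem,'' in \emph{Filtering and Control of Random Processes}. Springer, 1984.

\bibitem{GA} J.~E. Gough and N.~H. Amini, ``Entropy production and information flow for Markov diffusions with filtering,'' arXiv:1710.05553, 2017.

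\bibitem{SU} T.~Sagawa and M.~Ueda, ``Nonequilibrium thermodynamics of feedback control,'' \emph{Phys. Rev. E}, vol.~85, 021104, 2012.

\bibitem{WKP} T.~Weissman, Y.-H. Kim, and H.~H. Permuter, ``Directed information, causal estimation, and communication in continuous time,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{DSO} M.~S. Derpich, E.~I. Silva, and J.~{\O}stergaard, ``Fundamental inequalities and identities involving mutual and directed informations in closed-loop systems,'' arXiv:1301.6427, 2013.

\bibitem{Leh} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, no.~3, 2013.

\bibitem{DE} P.~Dupuis and R.~S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{Pro} P.~E. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd~ed. Springer, 2004.

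\bibitem{Dun} T.~E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, vol.~19, no.~1, 1970.

\end{thebibliography}

\end{document}
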